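# A Square-Root Barrier for Evolutionary Neural Architecture Search with $q$-Bit Mutation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The expected hitting time (EHT) is the mean number of generations that an evolutionary neural architecture search (ENAS) algorithm needs to find an optimum. Lv, Qian, Yen and Sun bounded it from below for the $(\lambda+\lambda)$-ENAS algorithm with $q$-bit mutation. This paper determines how large such a bound can be if it is to hold for every fitness function with a unique optimum. We use their encoding of length $n$, with a fixed number of at least three operation types, and put $K=\binom nq$. For fixed $q\ge3$ and $\lambda=n^{A+o(1)}$, the smallest possible EHT is asymptotic to $K/\lambda$ if $A<q/2$, and to $K/\lambda+\kappa_q(A)\,n^{q/2}\ln n$ otherwise, with an explicit constant $\kappa_q(A)>0$. For $q=2$ and $\lambda\le\exp(n^{1-\varepsilon})$, it is $\Theta(n^2/\lambda+n\ln^2n)$. For $2\le q=o(n)$ and $\lambda$ polynomial in $K$, it is $K^{o(1)}(K/\lambda+\sqrt K)$. Thus polynomial populations can reduce the best-case EHT to about its square root and no further. The lower bounds hold for every survivor selection rule, and explicit fitness functions attain them under truncation selection.

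**Index Terms**—Neural architecture search, expected hitting time, $q$-bit mutation, population size, lower bounds.

## I. Introduction

Neural architecture search treats the design of a network as an optimization problem, and ENAS solves this problem by evolving a population of encoded architectures. The members of one generation can be trained in parallel, while successive generations cannot. The EHT therefore measures the sequential cost of the search. Since the fitness of an architecture has no usable formula, lower bounds that hold for all fitness functions are of particular interest.

Lv *et al.* [1] studied the $(\lambda+\lambda)$-ENAS algorithm, in which each parent produces one offspring. They combined average drift analysis [2] of the Hamming distance with an experimentally fitted population distribution. Their Theorem 3 concerns $q$-bit mutation, which changes exactly $q$ positions, and their experiments use $q=2$. For fixed $q$ and subexponential $\lambda$, that theorem certifies at most $O(n)$ generations (see Section V-D).

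Other general bounds have a similar size. Extending Witt's family tree method [3], Antipov and Doerr [4] showed that the same population scheme with bitwise mutation and polynomial $\lambda$ takes $\Theta(n+n\ln n/\lambda)$ generations on OneMax. Their lower bound method applies to all functions with a unique optimum. Lehre and Sudholt [5] proved that every $\lambda$-parallel unary unbiased algorithm on bit strings needs $\Omega(n/\ln(e\lambda)+n\ln n/\lambda)$ generations on such functions. For $q$-bit mutation, the last step alone costs about $K/\lambda$ generations, where $K=\binom nq$. None of these bounds is superlinear once $\lambda\ge K$.

We identify a stronger obstacle. At distance $i$ from the optimum, an offspring stays about as close as its parent only if about half of the mutated positions were wrong. Good individuals therefore multiply at a rate of only about $(i/n)^{q/2}$, however much room the population offers.

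Several ingredients of our analysis come from earlier work. Doerr [6] used sums of rapidly decreasing weights over a population, and Lehre and Yao [7] used Perron roots of branching processes, both for non-elitist algorithms. Our weights are the usual normalization in the study of eigenvalues of Hamming balls [8], [9], and the $q=1$ version of our matrix appears in [9, Lemma 14]. Treating a finite population as a linear system with a cutoff follows Brunet and Derrida [10], and tracking logarithms of subpopulation sizes follows Durrett and Mayberry [11].

Let $T^*$ be the infimum of the EHT over all fitness functions with a unique optimum, in the setting of Section II. Our contributions are as follows.

1. For fixed $q\ge3$ and $\lambda=n^{A+o(1)}$ with a constant $A\ge0$, we prove
$$T^*=(1+o(1))\begin{cases}K/\lambda,&A<q/2,\\ K/\lambda+\kappa_q(A)\,n^{q/2}\ln n,&A\ge q/2,\end{cases}$$
where $\kappa_q(A)$ is given by Equation (3).
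2. For $q=2$, fixed $\varepsilon\in(0,1)$ and $\lambda\le\exp(n^{1-\varepsilon})$, we prove $T^*=\Theta(n^2/\lambda+n\ln^2n)$.
3. For $2\le q=o(n)$ and $\lambda\le K^{O(1)}$, we prove $T^*=K^{o(1)}(K/\lambda+\sqrt K)$.
4. We show that the barrier comes from the absence of copies. For fixed $q\ge2$, skipping each mutation with probability $1/2$ lowers the best-case EHT to $O(n^q/\lambda+n\ln n)$.

Section II gives the preliminaries and Section III develops the method. Section IV proves the lower bounds. Section V studies a fitness function that attains them, and Section VI concludes.

## II. Preliminaries

### A. Search Space

As in [1], an architecture with $v$ nodes is a string in
$$S=\{0,1\}^{n_1}\times\{0,\dots,L\}^{n_2},\qquad n_1=\binom v2,\quad n_2=v-2,\quad n=n_1+n_2.$$
The first $n_1$ positions encode edges and the others encode operations. The integer $L\ge2$ is fixed. Asymptotics refer to $v\to\infty$, so $n_1=(1-o(1))n$.

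Let $s^*$ be the optimum. A position of $x$ is *wrong* if it differs from $s^*$, and $d(x)$ is the number of wrong positions. We write $(i)_j=i(i-1)\cdots(i-j+1)$.

### B. The $(\lambda+\lambda)$-ENAS Algorithm

Let $2\le q\le n/2$. The $q$-bit mutation (Mutation#3 in [1]) chooses $q$ distinct positions uniformly and gives each a uniformly random different value.

The initial population $\xi_0$ consists of $\lambda$ independent uniform strings. In each generation, every member of $\xi_t$ independently produces one offspring. The $\lambda$ fittest among parents and offspring form $\xi_{t+1}$, with ties broken by any rule. The hitting time $T$ is the first generation in which $s^*$ is sampled.

An offspring equals $s^*$ with probability at most $1/K$, so a generation succeeds with probability at most $\lambda/K$. Hence, for every integer $t\ge0$,
$$\mathbb E[T]\ge P(T>t)\,(t+K/\lambda).\tag{1}$$

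### C. Waiting Times and Drift

We use two standard tools. The second is a form of additive drift analysis [12]. The symbol $\mathbb E_t$ denotes expectation given the history up to time $t$.

**Lemma 1.** *Suppose that in every generation before a stopping time $\tau$, at least $k>0$ parents each produce a success with probability at least $p$, independently given the past. If $\tau$ occurs at the latest with the $m$-th success, then $\mathbb E[\tau]\le1+m/(kp)$.*

*Proof.* Thin the process to $\lceil k\rceil$ trials per generation, each with success probability exactly $p$. The $m$-th success takes $m/p$ trials in expectation. ∎

**Lemma 2.** *Let $\tau$ be a stopping time and $0<z_0\le z_1$. Suppose that $Z_t\in[z_0,z_1]$ for $t<\tau$, and that bounded variables $G_t\ge0$ satisfy $Z_{t+1}\ge(1+G_t)Z_t$ whenever $t+1<\tau$. If $\mathbb E_t[G_t-G_t^2/2]\ge\delta>0$ for $t<\tau$, then*
$$\mathbb E[\tau]\le\frac{1+\ln(z_1/z_0)}{\delta}.$$

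*Proof.* For $g\ge0$ we have $g-g^2/2\le\min\{1,\ln(1+g)\}$. Thus $\sum_{t<\min\{\tau,m\}}(G_t-G_t^2/2)\le1+\ln(z_1/z_0)$. Take expectations and let $m\to\infty$. ∎

## III. The Proposed Method

The minimum distance of a population does not record how many good individuals it contains. We measure progress by a total weight instead, and we determine how fast this weight can grow.

### A. Search Space Partition

Let $\sigma=1$ for odd $q$ and $\sigma=2$ for even $q$. The *level* of $x$ is $\ell(x)=\sigma\lceil d(x)/\sigma\rceil$. Only $s^*$ has level zero. Define
$$a_i=\left(\frac{i!}{(8n)^i}\right)^{1/2},\qquad \rho_i=\left(\frac{37(i+q)}n\right)^{q/2},\qquad W_t=\sum_{x\in\xi_t}a_{\ell(x)}.$$
Then $a_0=1$, and $a_i/a_{i-1}=\sqrt{i/(8n)}\le1/2$ for $1\le i\le2n$. For fixed $i$, we have $a_i=\Theta(n^{-i/2})$.

### B. Transition Probability Analysis

**Lemma 3.** *Let $y$ be the offspring of a string of level $i$. For every nonnegative nonincreasing function $g$ on the multiples of $\sigma$ in $[0,2n]$,*
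$$\mathbb E[g(\ell(y))]\le\sum_{j=0}^{\min\{i,q\}}\binom qj\frac{(i)_j}{(n)_j}\,g(i+q-2j).\tag{2}$$
*In particular, $\mathbb E[a_{\ell(y)}]\le\rho_ia_i$. The sequence $\rho_ia_i$ is decreasing for $0\le i\le2n$.*

*Proof.* Exactly $j$ of the chosen positions of the parent $x$ are wrong with probability at most $\binom qj(i)_j/(n)_j$. In that event $d(y)\ge d(x)+q-2j$. Since $\sigma$ divides $q-2j$, also $\ell(y)\ge i+q-2j$. This proves (2).

Next, $(n)_j\ge(n/2)^j$ and
$$(i)_j\sqrt{(i+q-2j)!/i!}=\sqrt{(i)_j\,(i+q-2j)_{q-j}}\le(i+q)^{q/2}.$$
Therefore
$$\mathbb E[a_{\ell(y)}]\le a_i\Big(\frac{i+q}{8n}\Big)^{q/2}\sum_j\binom qj16^j\le\rho_ia_i.$$
The last assertion follows from $\rho_{i+1}/\rho_i\le\sqrt e<2$. ∎

### C. Growth Rates of a Finite Population

Fix $q\ge3$ and $A\ge q/2$, and let $\lambda=n^{A+o(1)}$. Suppose that the total weight is about $n^{-u/2}$. Levels below $u$ are then empty, since one individual there would weigh too much. Levels above $u+2A$ contribute little even if they hold $\lambda$ individuals. This motivates the *window*
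$$I(u)=\{i\in\sigma\mathbb Z:\ u\le i\le u+2A\},\qquad u>0.$$

Define a matrix $H$ by $H_{i,i+q-2j}=\binom qj(i)_j$ for $0\le j\le\min\{i,q\}$, with all other entries zero. These are the coefficients in the product formula $\mathrm{He}_q\mathrm{He}_i=\sum_kH_{ik}\mathrm{He}_k$ for Hermite polynomials. Let $\mu(u)$ be the spectral radius of $H$ restricted to $I(u)$, and put
$$\kappa_q(A)=\frac12\int_0^\infty\frac{du}{\mu(u)}.\tag{3}$$

**Lemma 4.** *The restriction of $H$ to $I(u)$ is irreducible, and $\mu(u)\ge c(u+A)^{q/2}$ for some $c=c(q)>0$. Hence $0<\kappa_q(A)<\infty$.*

*Proof.* The entry $H_{ik}$ is positive exactly when $|i-k|\le q\le i+k$ and $i+k\equiv q\pmod2$. This condition is symmetric. Consecutive elements $i,i+\sigma$ of the window are thus linked when $2i+\sigma\ge q$. Any smaller element $i$ is linked to $q-i$, which lies in the window and exceeds $q/2$. This proves irreducibility.

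The window has at least $q/\sigma\ge2$ elements, and its largest element $D$ is at least $\max\{q,u+2A-\sigma\}$. Hence $\mu(u)^2\ge H_{D-\sigma,D}H_{D,D-\sigma}=\Omega(D^q)$. ∎

Call an interval $[u',u]$ with $0<u'<u$ *regular* if it avoids $\mathbb Z\cup(\mathbb Z-2A)$. On a fixed regular interval, the window is a constant set $I=\{D_-,D_-+\sigma,\dots,D_+\}$ with $D_+\ge q$, and $\mu$ is constant. Put $z_0=n^{-u/2}$ and $z_1=n^{-u'/2}$. Comparing exponents gives
$$a_{D_-}=o(z_0),\quad \lambda a_{D_++\sigma}=o(z_0),\quad z_1=o(a_{D_--\sigma}),\quad z_1=o(\lambda a_{D_+}).\tag{4}$$
By the Perron–Frobenius theorem, the restricted matrix has a positive right eigenvector $w$ with eigenvalue $\mu$. The function $\varphi(i)=w_in^{-i/2}$ therefore satisfies
$$\sum_{k\in I}H_{ik}\,n^{-(i+q-k)/2}\varphi(k)=\mu\,n^{-q/2}\varphi(i),\qquad i\in I.\tag{5}$$

## IV. Lower Bounds Analysis

In this section, $s^*$ is any target string, and the $\lambda$ survivors may be chosen by any rule, even one that knows $s^*$ and the whole history. We may assume that $s^*$ is kept forever once sampled, since this does not change $T$.

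### A. General Population Sizes

**Theorem 1.** *Let $2\le q\le n/2$ and $\lambda\ge1$. For an integer $0\le R\le n/20$, put*
$$t_R=\sum_{D=R+1}^{\lfloor n/20\rfloor}\left\lfloor\frac{\ln(8n/D)}{4\rho_D}\right\rfloor.$$
*Then $P(T\le t_R)\le\lambda a_R$ and $\mathbb E[T]\ge(1-\lambda a_R)(t_R+K/\lambda)$.*

*Proof.* Let $\psi_t=\mathbb E[W_t]$.

1) *Initial weight.* Each position of an initial string is independently wrong with probability at least $1/2$, and $a_{\ell(x)}\le2^{-d(x)}$. Hence $\psi_0\le\lambda(3/4)^n$. For $D=\lfloor n/20\rfloor$, the inequality $D!\ge(D/e)^D$ gives $a_D\ge(160e)^{-n/40}\ge(3/4)^n$. Thus $\psi_0\le\lambda a_{\lfloor n/20\rfloor}$.

2) *Growth.* Since $\rho_i$ increases and $\rho_ia_i$ decreases, $\rho_ia_i\le\rho_D(a_i+a_D)$ for all $i,D\le2n$. The survivors are among the parents and offspring, so Lemma 3 gives
$$\psi_{t+1}\le\psi_t+\rho_D(\psi_t+\lambda a_D).$$
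Consequently, $\max\{\psi_t,\lambda a_D\}$ grows by a factor of at most $e^{2\rho_D}$ per generation. Since $a_{D-1}/a_D=\sqrt{8n/D}$, the bound $\psi_t\le\lambda a_D$ implies $\psi_{t+\Delta}\le\lambda a_{D-1}$ for $\Delta=\lfloor\ln(8n/D)/(4\rho_D)\rfloor$.

3) *Hitting time.* Induction yields $\psi_{t_R}\le\lambda a_R$. On the event $T\le t_R$ we have $W_{t_R}\ge1$. Markov's inequality and (1) finish the proof. ∎

**Corollary 1.**

*(a) Fix $q\ge2$ and $\varepsilon\in(0,1)$. Let $\lambda\le\exp(n^{1-\varepsilon})$ and $r=1+\ln\lambda/\ln n$. Then*
$$\mathbb E[T]\ge(1-o(1))\frac K\lambda+\begin{cases}\Omega(n\ln^2n),&q=2,\\ \Omega(r^{1-q/2}\,n^{q/2}\ln n),&q\ge3.\end{cases}$$

*(b) If $2\le q=o(n)$ and $\lambda\le K^\alpha$ for a constant $\alpha$, then $\mathbb E[T]\ge(1-o(1))K/\lambda+K^{1/2-o(1)}$.*

*Proof.* (a) Take $R=\lceil2r/\varepsilon\rceil$, which is at most $n^{1-\varepsilon}$ for large $n$. Then $a_R\le(R/n)^{R/2}\le n^{-r}=1/(n\lambda)$. Each term of $t_R$ with $D\le n^{1-\varepsilon/2}$ is $\Omega((n/D)^{q/2}\ln n)$. Summing these terms gives the claim.

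(b) Here $K=(n/q)^{(1+o(1))q}$. Take $R=\lceil2\alpha+1\rceil q$. Then $\lambda a_R\le\lambda(R/n)^{R/2}=o(1)$ and $\rho_{R+1}=K^{-1/2+o(1)}$, so the first term of $t_R$ suffices. ∎

The tail bound also covers redundant encodings. If there are $m$ optimal strings, a union bound shows that the $\Omega$-terms in (a) remain valid with $m\lambda$ in place of $\lambda$. For polynomial $\lambda$ and $m\le v!$, which allows all node relabelings of one architecture, they give $\Omega(n\ln^2n)$ for $q=2$ and $\Omega(n^{(q+2)/4}\ln n)$ for fixed $q\ge3$.

### B. The Leading Constant for Polynomial Populations

**Theorem 2.** *Fix $q\ge3$ and $A\ge q/2$, and let $\lambda=n^{A+o(1)}$. Then*
$$\mathbb E[T]\ge(1-o(1))\big(K/\lambda+\kappa_q(A)\,n^{q/2}\ln n\big).$$

*Proof.* For $u>0$, let $\tau(u)$ be the first time at which $W_t\ge n^{-u/2}$. It is nonincreasing in $u$ and at most $T$. For fixed $u$, the bound $\mathbb E[W_0]\le\lambda(3/4)^n$ gives $P(\tau(u)>0)\to1$.

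1) *Growth on a regular interval.* Fix a regular interval $[u',u]$. Extend $\varphi$ by $\varphi(i)=z_1$ for levels $i<D_-$ and by $\varphi(i)=0$ for levels $i>D_+$. By (4), for large $n$ this function is nonincreasing and $\varphi(i)=O(a_i)$. Put
$$Z_t=z_0+\sum_{x\in\xi_t}\varphi(\ell(x)).$$

Let $t<\tau(u')$. By (4), no parent has level below $D_-$. For a parent of level $i\in I$, Equations (2) and (5) give
$$\mathbb E[\varphi(\ell(y))]\le(\mu+o(1))\,n^{-q/2}\varphi(i).$$
Here the terms for levels $k<D_-$ are absorbed in the error, because $n^{k/2}z_1=o(1)$. By Lemma 3 and (4), the offspring of all parents above $D_+$ contribute
$$O(\lambda\rho_{D_++\sigma}\,a_{D_++\sigma})=o(n^{-q/2}z_0)$$
in expectation. Hence $\mathbb E_t[Z_{t+1}]\le e^\gamma Z_t$ for a deterministic $\gamma=(\mu+o(1))n^{-q/2}$.

2) *Crossing time.* Let $t_0$ be deterministic. On the event $\tau(u)>t_0$ we have $Z_{t_0}=O(z_0)$. At time $\tau(u')$ we have $Z_t=\Omega(z_1)$, since the levels above $D_+$ carry weight $o(z_0)$. From $t_0$ on, the process $e^{-\gamma(t-t_0)}Z_t$ stopped at $\tau(u')$ is a nonnegative supermartingale. Thus
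$$P\big(\tau(u')\le t_0+\Delta\mid\tau(u)>t_0\big)=O(e^{\gamma\Delta}z_0/z_1).$$
For fixed $\varepsilon\in(0,1)$, this is $o(1)$ when
$$\Delta=\Big\lfloor(1-\varepsilon)\frac{u-u'}{2\mu}\,n^{q/2}\ln n\Big\rfloor.$$

3) *Summation.* Choose finitely many disjoint regular intervals that carry at least a fraction $1-\varepsilon$ of the integral (3). Apply step 2 to them in decreasing order of $u$. It follows that $P(T>t)\to1$ for some
$$t\ge(1-\varepsilon)^2\kappa_q(A)\,n^{q/2}\ln n-O(1).$$
Apply (1) and let $\varepsilon\to0$. ∎

## V. Case Study

We now return to truncation selection and construct a fitness function that attains the lower bounds. The upper bounds in this section hold from every initial population. All waiting times are stopped if $s^*$ appears.

### A. The Fitness Function

Call $x$ *clean* if it has no wrong operation and $\sigma$ divides $d(x)$. Let $C_i$ be the set of clean strings at distance $i$. Let $f_q$ be a function that ranks the following classes from best to worst and is constant on each:

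1. $C_0=\{s^*\}$, then $C_q$.
2. The union of the $C_i$ with $0<i<q$ and $i$ even, then the union of those with $0<i<q$ and $i$ odd.
3. The sets $C_i$ with $i>q$, by increasing $i$.
4. The strings that are not clean but satisfy $\sigma\mid d(x)$, by increasing number of wrong operations.
5. For even $q$, the strings at odd distance with a wrong operation, then those at odd distance without one.

The set $C_q$ is placed directly after the optimum because $s^*$ can be produced only from distance $q$. Let $N_i$ be the number of individuals in $C_i$, and let $N_{\le i}=\sum_{k\le i}N_k$. Before time $T$, neither $N_q$ nor any $N_{\le i}$ with $i\ge q$ can decrease.

**Lemma 5.** *Let $q=o(n)$, let $n$ be large, and let $x\in C_i$ with $i\ge1$ and $0\le j\le\min\{i,q\}$.*

*(a) With probability at least $e^{-q}(i/n)^j$, the offspring of $x$ is clean and has distance at most $i+q-2j$. If $i\le n/4$, the same bound holds for distance exactly $i+q-2j$.*

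*(b) For fixed $q$ and $i$, the offspring lies in $C_{i+q-2j}$ with probability $(1+o(1))\binom qj(i)_jn^{-j}$.*

*(c) On $f_q$, a clean string appears within $O(e^qn\ln n)$ expected generations.*

*Proof.* (a) Draw the positions one at a time. The first $j$ are wrong with probability $(i)_j/(n)_j\ge(i/(en))^j$. Each later draw is an edge position with conditional probability at least $1/2$. If $i\le n/4$, it is a correct edge position with conditional probability at least $1/2$.

(b) The probability equals $\binom ij\binom{n_1-i}{q-j}/K$.

(c) Consider mutations of a fittest individual that change one operation and $q-1$ edges. In item 4, with $h$ wrong operations, correcting one of them improves the fitness. This has probability at least $e^{-q}h/(Ln)$. In the first class of item 5, changing a wrong operation to another wrong value makes the distance even. This is possible because $L\ge2$. In the last class, changing any operation improves the fitness. Both events have probability at least $e^{-q}/(Ln)$. Sum the reciprocals of these probabilities. ∎

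### B. Growth of the Population

Give each string in $C_i$ weight $a_i$ and every other string weight zero. Let $\Psi_t$ be the weight of $\xi_t$, and put $z^*=\min\{1,\lambda a_q/4\}$.

Suppose $\Psi_{t+1}<\lambda a_q$. Then some survivor lies outside $\bigcup_{i\le q}C_i$, so all candidates inside this union survive. Outside it, the fitness order agrees with the weight order. Hence:

(★) *If $\Psi_{t+1}<\lambda a_q$, then $\xi_{t+1}$ has maximum weight among all choices of $\lambda$ survivors.*

In particular, once $\Psi_t$ reaches a threshold $z\le z^*$, it stays at least $z$.

**Lemma 6.** *Fix $q\ge3$. Let $1\le k\le n$ and $0<z_0\le z_1\le\min\{z^*,a_{k-1}\}$. Starting from $\Psi_t\ge z_0$, the expected time until $\Psi_t\ge z_1$ is*
$$O\big((1+n/\lambda)\,(n/k)^{q/2}\,(1+\ln(z_1/z_0))\big),$$
*with a constant that depends only on $q$.*

*Proof.* Consider a generation with $\Psi=\Psi_t<z_1$. Every clean parent has distance $i\ge k$. For such a parent, put $j=\min\{i,\lfloor q/2\rfloor\}$ and $\hat\imath=i+q-2j\ge i$. Call it *heavy* if $a_{\hat\imath}\ge4\Psi/\lambda$, and *light* otherwise. If $i<q$, then $\hat\imath\le q$, and the parent is heavy because $\Psi<\lambda a_q/4$. So light parents have $i\ge q$ and $\hat\imath=i+2-\sigma$.

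1) *Heavy parents carry at least half of $\Psi$.* There are at most $\lambda/4$ of them, while more than $\lambda/2$ parents have weight at most $2\Psi/\lambda$. By Lemma 5(a), a heavy parent has an offspring of weight at least $a_{\hat\imath}$ with probability at least $e^{-q}(i/n)^j$. Exchange each such offspring for a different parent of weight at most $2\Psi/\lambda$. The exchange gains at least $a_{\hat\imath}/2$, and we credit exactly this amount.

Each credit is at most $\Psi$. Since $a_{\hat\imath}\ge(i/(8n))^{q/2-j}a_i$, the expected credit of the parent is $\Omega((i/n)^{q/2}a_i)$.

2) *Light parents carry at least half of $\Psi$.* A light parent has an offspring of weight at least $a_{i-\sigma}$ with probability at least $e^{-q}(i/n)^{(q+\sigma)/2}$. Exchange each such offspring for its own parent and credit $a_{i-\sigma}/2$, which is at most the gain.

Since $a_{i-\sigma}\ge(8n/i)^{\sigma/2}a_i$, the expected credit is again $\Omega((i/n)^{q/2}a_i)$. Since $a_{i-\sigma}\le8n\,a_{\hat\imath}$ and the parent is light, each credit is at most $16n\Psi/\lambda$.

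3) *Drift.* In either case, divide the credits by $(1+16n/\lambda)\Psi$. This gives independent variables in $[0,1]$ whose total mean is at least
$$m=\frac{c\,(k/n)^{q/2}}{1+16n/\lambda}$$
for some $c=c(q)\in(0,1/2]$. Scale them down so that their sum $G_t$ has mean exactly $m$. Then $\mathbb E_t[G_t^2]\le m+m^2$, so $\mathbb E_t[G_t-G_t^2/2]\ge m/4$. By (★), either $\Psi_{t+1}\ge z_1$ or $\Psi_{t+1}\ge(1+G_t)\Psi_t$. Lemma 2 gives the claim. ∎

**Lemma 7.** *Fix $q\ge3$ and let $\lambda\le n^{O(1)}$. Put $U=(1+n/\lambda)n^{q/2}$. Once $\Psi_t\ge z^*$, the optimum is found within $K/\lambda+O(U)$ further expected generations.*

*Proof.* Let $b=\min\{\lambda,\lfloor n^{q/2}\rfloor\}$, $\eta=bn^{-q/2}$ and $k=\lceil b/\sqrt n\rceil$. Then $z^*=\Theta(\eta)$ and $kn^{(q+1)/2}/b=O(U)$. As $\lambda$ is polynomial, distances above a suitable constant contribute at most $z^*/2$ to $\Psi_t$. Hence $N_i=\Omega(\eta n^{i/2})$ for some $1\le i=O(1)$. All times below are expected times, obtained from Lemmas 1 and 5(a).

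1) *Reaching $N_{\le q}=\Omega(b)$.* Nothing is needed if $i=q$.

Suppose $i>q$ and $N_{\le i}\ge c\eta n^{i/2}$ for a constant $c>0$. Wait until $N_{\le i-\sigma}\ge c\eta n^{(i-\sigma)/2}$. This target is $\Omega(1)$ and at most $\lambda$. Until it is met, at least $c\eta n^{i/2}/2$ parents lie in $C_i$, and each produces a string in $C_{i-\sigma}$ with probability $\Omega(n^{-(q+\sigma)/2})$. The wait is thus $O(n^{q/2})$. Repeat until $i=q$.

Suppose $i<q$. No clean string at distance at most $q$ is discarded until $N_{\le q}=\lambda$, in which case we are done. If $i$ is even, each member of $C_i$ produces a string in $C_q$ with probability $\Omega(n^{-i/2})$. So $b$ such strings appear in time $O(b/\eta)=O(n^{q/2})$.

If $i$ is odd, each member of $C_i$ produces a string in $C_{q-1}$ with probability $\Omega(n^{-(i+1)/2})$. Thus $k\ge\eta n^{(q-1)/2}$ such strings appear in time $O(k\sqrt n/\eta)=O(U)$. The even case then applies with $i=q-1$.

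2) *Reaching $N_q\ge b$.* For even $q$, each of the $\Omega(b)$ individuals from step 1 produces a string in $C_q$ with probability $\Omega(n^{-q/2})$. Time $O(n^{q/2})$ suffices.

For odd $q$, put $N'=N_2+N_4+\dots+N_{q-1}$. This count can decrease only in a generation after which $N'+N_q=\lambda$. Therefore the condition
$$N'\ge\min\{k,\lambda-N_q\}\tag{6}$$
remains true once it holds. While it fails, $N'<b/\sqrt n$, so $\Omega(b)$ clean parents have odd distance at most $q$. Each produces a string in $C_{q-1}$ with probability $\Omega(n^{-(q+1)/2})$, and $k$ successes establish (6). This takes time $O(U)$.

Each individual counted by $N'$ produces a string in $C_q$ with probability $\Omega(n^{-(q-1)/2})$. Under (6), the time until $N_q\ge b$ is therefore at most
$$\sum_{m=0}^{b-1}\left[1+O(n^{(q-1)/2})\Big(\frac1k+\frac1{\lambda-m}\Big)\right]=O(n^{q/2}).$$

3) *The last step.* Each member of $C_q$ produces $s^*$ with probability $1/K$. The remaining time is at most $1+K/b\le K/\lambda+O(n^{q/2})$. ∎

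### C. Matching Upper Bounds

**Theorem 3.** *Fix $q\ge3$ and $A\ge0$, and let $\lambda=n^{A+o(1)}$. On $f_q$, the EHT is at most $(1+o(1))K/\lambda$ if $A<q/2$. If $A\ge q/2$, it is at most*
$$(1+o(1))\big(K/\lambda+\kappa_q(A)\,n^{q/2}\ln n\big).$$

*Proof.* 1) *Large distances.* Fix an integer $k>q$, so that $a_k\le z^*$ for large $n$. By Lemma 5(c), $\Psi_t\ge a_n$ after $O(n\ln n)$ expected generations. For $m=n,n-1,\dots,k+1$, apply Lemma 6 with parameter $m$ and thresholds $a_m$ and $a_{m-1}$. The weight reaches $a_k$ in total expected time
$$O\big((1+n/\lambda)\,k^{1-q/2}\,n^{q/2}\ln n\big).\tag{7}$$

If $A<q/2$, apply Lemma 6 once more, with parameter $1$, to reach $z^*$. Lemma 7 then gives
$$\mathbb E[T]\le K/\lambda+O\big((1+n/\lambda)n^{q/2}\ln n\big)=(1+o(1))K/\lambda.$$
From now on let $A\ge q/2$, so that $n/\lambda=o(1)$.

2) *A regular interval.* Fix a regular interval $[u',u]$ and use the notation of Section III-C. By (4), $z_1\le z^*$. Start with $\Psi_t\ge z_0$, let $\tau$ be the time at which the weight reaches $z_1$, and put
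$$Z_t=\sum_{i\in I}\varphi(i)N_i.$$
For $t<\tau$, Equation (4) shows that $Z_t=\Theta(\Psi_t)$. Thus $Z_t$ lies between $\Omega(z_0)$ and $O(z_1)$.

Let $G_tZ_t$ be the sum of $\varphi(d(y))$ over those offspring $y$ for which both $y$ and its parent lie in $\bigcup_{i\in I}C_i$. If a clean string at distance at most $D_+$ is discarded, then all survivors are clean and at distance at most $D_+$. In that case $\Psi_{t+1}\ge\lambda a_{D_+}\ge z_1$. Hence $Z_{t+1}\ge(1+G_t)Z_t$ whenever $t+1<\tau$.

Lemma 5(b) and (5) give $\mathbb E_t[G_t]=(\mu+o(1))n^{-q/2}$. The summands of $G_t$ are independent, and each is $O(a_{D_-}/z_0)=o(1)$. Thus $\mathbb E_t[G_t^2]=o(n^{-q/2})$. By Lemma 2, the expected crossing time is at most
$$(1+o(1))\frac{u-u'}{2\mu}\,n^{q/2}\ln n.$$

3) *Summation.* Fix $\varepsilon>0$. Choose finitely many disjoint regular intervals in $(0,k)$ that leave total length at most $\varepsilon$ uncovered. Raise the weight from $a_k=\Theta(n^{-k/2})$ to $z^*\le1$, using step 2 on these intervals and Lemma 6 with parameter $1$ on the gaps. Together with (7) and Lemma 7, this gives
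$$\mathbb E[T]\le\frac K\lambda+\big(\kappa_q(A)+O(\varepsilon)+O(k^{1-q/2})+o(1)\big)n^{q/2}\ln n.$$
The two $O$-constants do not depend on $k$ or $\varepsilon$. Let $n\to\infty$, then $\varepsilon\to0$ and $k\to\infty$. ∎

**Theorem 4.** *On $f_q$, the following bounds hold.*

*(a) For $q=2$ and every $\lambda$, $\mathbb E[T]=O(n^2/\lambda+n\ln^2n)$.*

*(b) For $2\le q=o(n)$ and $\lambda\le K^{O(1)}$, $\mathbb E[T]\le K^{o(1)}(K/\lambda+\sqrt K)$.*

*Proof.* (a) Put $b=\min\{\lambda,n\}$. By Lemma 5(c), we may start with a clean string. Suppose the best class present is $C_i$. By Lemma 1 and Lemma 5(a) with $j=1$, within $O(n/i)$ expected generations either a better string appears, or $N_i$ doubles or reaches $b$. Once $N_i\ge b$, the choice $j=2$ gives an improvement within $1+O(n^2/(i^2b))$ expected generations. The total is at most
$$\sum_{i=2}^{n}O\Big(\frac ni\ln n+\frac{n^2}{i^2b}\Big)=O(n\ln^2n+n^2/\lambda).$$

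(b) By passing to subsequences and using (a) and Theorem 3, we may assume $q\to\infty$. Then $n$ and $e^q$ are $K^{o(1)}$, and
$$p=e^{-q}n^{-1}(q/n)^{q/2}=K^{-1/2+o(1)}.$$

Apply Lemma 5(a) with $j=(q+\sigma)/2$ if $i>q$, and with $j=\lceil i/2\rceil$ if $i\le q$. Since $(i/n)^i$ decreases on $1\le i\le q$, each of the following has probability at least $p$:

- A member of $C_i$ with $i>q$ produces a fitter string.
- A member of $C_i$ with $0<i\le q$ and $i$ even produces a string in $C_q$.
- A member of $C_i$ with $i\le q$ and $i$ odd produces a string in $C_{q-1}$.

With Lemma 5(c), we obtain $N_q\ge1$ within $K^{1/2+o(1)}$ expected generations.

Suppose $N_q\ge m$ and $3m\le\lambda$. Then $N_q$ reaches $2m$ in expected time $O(1/p)$. For even $q$, this is Lemma 1. For odd $q$, apply Lemma 1 first to obtain $N'\ge m$, with $N'$ as in Lemma 7, and then to the offspring of these individuals. The count $N'$ cannot drop to a value below $m$ while $N_q<2m$, because $3m\le\lambda$.

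After $O(\ln\lambda)$ doublings we have $N_q>\lambda/3$. The last step then takes at most $1+3K/\lambda$ expected generations. ∎

Corollary 1 and Theorems 2–4 together prove the first three contributions.

### D. Discussion

*The constant.* For $q=3$ and $A=3/2$, the window on $(k-1,k)$ is $\{k,k+1,k+2\}$, and $\mu^2=9k^2(k+1)+9(k+1)^2(k+2)$. Hence
$$\kappa_3(3/2)=\frac16\sum_{k\ge1}\frac1{\sqrt{(k+1)(2k^2+3k+2)}}\approx0.20.$$
For every fixed $q\ge3$, Lemma 4 gives $\kappa_q(A)=O(A^{1-q/2})$, and Corollary 1(a) with Theorem 3 gives the matching lower order. Beyond $A=q/2$, raising the exponent of the population size saves only a constant factor.

*The earlier bound.* Theorem 3 of [1] is a ratio that depends on the generation through the population distribution. The underlying drift theorem needs one drift bound for all generations, so the certified value is at most the ratio at $t=0$. Its numerator is at most $n$. Its denominator is at least the probability that a closest initial individual produces a closer offspring.

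For fixed $q$ and $\lambda=e^{o(n)}$, this probability is $\Omega(1)$, because all initial distances exceed $n/4$ with probability $1-o(1)$. The certified bound is therefore $O(n)$. For polynomial $\lambda$, it falls short on every function with a unique optimum by a factor $\Omega(\ln^2n)$ when $q=2$, and by a factor $\Omega(n^{q/2-1}\ln n)$ when $q\ge3$.

*The role of copies.* A standard takeover argument, as in [3], [4], shows that copying removes the barrier.

**Proposition 1.** *Fix $q\ge2$. Suppose each offspring is independently a copy of its parent with probability $1/2$, and is produced by $q$-bit mutation otherwise. Then the EHT on $f_q$ is $O(n^q/\lambda+n\ln n)$.*

*Proof.* The function has $O(n)$ fitness classes. Let $p_h$ be the least probability that mutation improves a string of the nonoptimal class $h$. The moves used in Lemma 5 and Theorem 4 give $\sum_h1/p_h=O(n^q)$. Put $b=\min\{\lambda,n^q\}$. By Lemma 1 and repeated doubling, the best class $h$ is surpassed or has $b$ members after $O(\ln n)$ expected generations. It is then surpassed within $1+2/(bp_h)$ expected generations. Sum over $h$. ∎

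## VI. Conclusion

This paper determined the best lower bound, valid for all fitness functions with a unique optimum, on the EHT of $(\lambda+\lambda)$-ENAS with $q$-bit mutation. For fixed $q\ge3$ and $\lambda=n^{A+o(1)}$, the answer includes the leading constant. For $q=2$ and $\lambda\le\exp(n^{1-\varepsilon})$, it is tight up to a constant factor. For $2\le q=o(n)$ and $\lambda$ polynomial in $\binom nq$, it is tight in the exponent. The proofs need no fitted population distribution.

The results are asymptotic, and $f_q$ is a constructed best case, so actual architecture landscapes may be much harder. The leading constant for $q=2$, the regime $q=\Theta(n)$, and the effect of crossover remain open.
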